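# Limits of Model-Free Reward Shaping for Optimal Runtime Assurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime assurance system (RTA) should keep a plant safe while using an untrusted controller as much as possible. Miller et al. reduce its design to ordinary reinforcement learning by giving unsafe states a penalty of order $\gamma^{-n}$, where $n$ is the number of plant states and $\gamma$ is the discount factor. We determine how far this reduction can be improved by a deterministic, model-free shaper that computes rewards and discounts from the entire history and preserves safety and optimality on all $n$-state plants. Fix $\gamma\in(1/2,1)$. First, every such shaper has two action gaps whose ratio is at least $\gamma^{-n}/\mathrm{poly}(n)$, provided its discounts depend only on time or are at least $2^{-\mathrm{poly}(n)}$. In this measure the plain penalty is optimal up to a polynomial factor. Second, suppose that $\gamma$ is rational, the shaper has $m$ memory states, and its rewards and discounts are fractions of $w$-bit integers. Then the least possible $w$ is $\Theta(1+n/\log 2m)$. So the $\Theta(n)$ bits of the penalty can be replaced by $\Theta(\sqrt n)$ bits of memory and word length together, and by no fewer.

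## 1 Introduction

A *runtime assurance system* decides at every step whether a plant is driven by an untrusted controller $\mathsf U$ or by a safety controller $\mathsf S$. In the optimal RTA problem of Miller et al. [9], the switching policy must never reach an unsafe state. Subject to this, it must maximize a discounted reward, typically the use of $\mathsf U$.

The main theorem of [9] turns this constrained problem into an unconstrained one. For a deterministic plant with $n$ states and rewards in $[0,1]$, it suffices to give unsafe states the reward $-\gamma^{-n}/(1-\gamma)$. No model of the dynamics is needed, so standard reinforcement learning (RL) applies. The cost is numerical. The penalty is exponentially larger than the rewards being optimized, and it takes $\Theta(n)$ bits to write as a fraction. A footnote in [9] points out that its size bears on the data type used in training.

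If the penalty is the only thing one may change, it is easy to see that it must be exponential (Example 1). But a designer can change much more. One can train with another discount factor, add potentials [11], use a reward machine [18], or let the discount depend on the state [5]. Nor does the shaped return have to be a linear function of the original one, since it only has to select the right run. With this freedom a constant penalty suffices (Example 2). The question is whether the numerical cost can be removed or only moved elsewhere.

We answer this for deterministic, model-free *shapers*, which compute a reward and a discount from the history. We call a shaper *exact* if it selects optimal safe decisions for the first $n$ steps on every $n$-state plant. The obstruction is that a shaper sees only the run that was taken, so it must score that run correctly against every alternative the plant might have offered. This forces it to put almost $\gamma^{-n}$ runs in a strict order. A late violation must then cost more than all the steps of that order combined.

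For fixed $\gamma\in(1/2,1)$ and the reward that counts uses of $\mathsf U$, we obtain the following.

- **The exponential cost is unavoidable.** On one simple plant, every exact shaper whose discounts depend only on time has two action gaps with ratio $\Omega(\gamma^{-n}/n^3)$. With history-dependent discounts that are at least $\beta_{\min}$, the bound loses a factor $n\ln(2/\beta_{\min})$. The penalty of [9] has ratio $\Theta(\gamma^{-n})$ (Theorem 1).
- **Memory trades against word length at a tight rate.** For rational $\gamma$, the least word length of an exact shaper with $m$ memory states is $\Theta(1+n/\log 2m)$, for every $m\ge1$. Here numbers are written as fractions (Theorem 2). In particular, no exact shaper has both polynomially many states and polynomially bounded numerators and denominators.

### 1.1 Related Work

Earlier work either bounds the penalty while keeping the rest of the reward fixed, or asks whether a suitable reward exists at all. Table 1 places our results among these.

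| Work | What may be changed | Type of result |
|---|---|---|
| Failure penalties [8, 9, 10, 17] | Reward in unsafe states | Size of a penalty that ensures safety |
| Expressivity [1, 15] | Any Markov reward | Some objectives cannot be expressed |
| Translations [4] | History-dependent reward | No discounted translation of safety for general MDPs |
| This paper | History-dependent reward and discount | Bounds on cost, where translations exist |

*Table 1. Results on expressing constraints through rewards.*

*Failure Penalties.* Massiani et al. [8] prove that a finite penalty gives safe and optimal control when the time to failure is at most $T_f$. Their sufficient penalty grows like $\gamma^{-T_f}$, and Thomas et al. [17] use a similar one. Nangue Tasse et al. [10] study the smallest safe penalty in undiscounted problems. Together with [9], these are the closest works to ours. None gives a lower bound against other ways of shaping.

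*Translating Objectives.* Alur et al. [4] define optimality-preserving translations, and our shapers follow their framework. They show that safety cannot be translated to discounted rewards for Markov decision processes (MDPs) with unknown probabilities. Their proof needs arbitrarily small probabilities, so it does not apply to deterministic plants, where [9] gives a translation. Pitis [12] shows that combining objectives with different discounts requires non-Markovian rewards. Hahn et al. [7] learn near-optimal discounted policies under $\omega$-regular constraints.

*Action Gaps.* Sowerby et al. [16] design rewards with large action gaps for a known MDP. Van Seijen et al. [14] give experimental evidence that function approximation suffers when action gaps differ greatly in size across states. This motivates the ratio studied here.

*Techniques.* Our run family uses the classical fact that expansions in a non-integer base overlap [6, 13]. Our upper bound uses the standard extraction of digits in a rational base (see [2]).

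## 2 The Shaping Problem

Throughout, $\gamma\in(1/2,1)$ is fixed and $V=1/(1-\gamma)$. Asymptotic notation hides constants that depend only on $\gamma$, and $\log$ is to base 2.

*Plants.* As in [9], a plant is a tuple $\mathcal M=\langle Q,q_0,A,\mathcal D\rangle$ with transition function $\mathcal D:Q\times A\to Q$. We fix a set $Q$ of $n$ states, the initial state $q_0$, one unsafe state $q_{\mathcal B}$, and $A=\{\mathsf S,\mathsf U\}$. Only $\mathcal D$ varies. A run is an alternating sequence of states and actions that starts at $q_0$ and follows $\mathcal D$. It is *safe* if it avoids $q_{\mathcal B}$. We write $\rho[:t]$ for the prefix of $\rho$ with $t$ transitions.

*Rewards.* Identify $\mathsf S$ with $0$ and $\mathsf U$ with $1$. The *value* of a run or word with actions $a_0a_1\cdots$ is $v=\sum_t\gamma^ta_t$. An *optimal safe run* maximizes $v$ among safe runs.

*The Penalty.* Let $P=\gamma^{-n}V$. Let $r'$ pay $-P$ in the unsafe state and $a_t$ elsewhere. Theorem 1 of [9] states that if a safe run exists, then every optimal stationary policy for $(r',\gamma)$ is an optimal safe policy.

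It follows that the runs maximizing $r'$ are precisely the optimal safe runs. Indeed, a maximizing run uses only actions that are optimal in the Bellman equation. If it reached $q_{\mathcal B}$, deleting cycles would give a simple path of such actions to $q_{\mathcal B}$, and hence an unsafe optimal stationary policy.

*Shapers.* A *shaper* assigns to every history $\tau$ with at least one transition a reward $R(\tau)\in\mathbb R$ and a discount $\beta(\tau)\in(0,1]$. It sees all states and actions in $\tau$. It may depend on $n$, $\gamma$ and $q_{\mathcal B}$, but not on $\mathcal D$. The accumulated discount and the shaped return are
$$\Gamma(\rho[:t])=\prod_{i=1}^{t}\beta(\rho[:i]),\qquad G(\rho)=\sum_{t\ge0}\Gamma(\rho[:t])\,R(\rho[:t+1]).$$
We require the series to converge on every run, and $G$ to be bounded on each plant. For a finite run $\tau$, let $G(\tau)$ be the partial sum, and let $J(\tau)$ be the supremum of $G(\rho)$ over the infinite runs of the plant that extend $\tau$. Ending an episode is modelled by paying $0$ from then on.

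*Exactness.* A shaper is *exact* if, in every plant that has a safe run, every run of length $n$ that maximizes $J$ is a prefix of an optimal safe run. When the suprema are attained, this holds whenever all runs maximizing $G$ are optimal safe runs. In particular, $(r',\gamma)$ is exact.

*Action Gaps.* The *action gap* after $\tau$ is the difference between the two optimal action values of the shaped problem:
$$\operatorname{gap}(\tau)=\frac{|J(\tau\mathsf U)-J(\tau\mathsf S)|}{\Gamma(\tau)}.$$
Ratios of gaps are unchanged by rescaling the rewards and by potential-based shaping.

*Memory and Word Length.* Let $m,w\ge1$ be integers. An *$(m,w)$-shaper* is computed by a deterministic machine with at most $m$ states that reads the transitions $(q,a,q')$ one at a time. Every reward and discount it outputs is a fraction whose numerator and denominator have absolute value at most $2^w$. Let $w^*(n,m)$ be the least $w$ for which an exact $(m,w)$-shaper exists.

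## 3 Bounding the Action Gaps

We first introduce the hard plant and two examples (Section 3.1). We then construct a large family of runs that all exact shapers rank in the same order (Section 3.2), and derive the bound from it (Section 3.3).

### 3.1 Penalties and Corridors

The plants used for the lower bounds have a sink $o$, at which $\mathsf S$ loops. Every transition that we do not specify leads to $q_{\mathcal B}$. This includes $\mathsf U$ at $o$ and both actions at $q_{\mathcal B}$.

For $1\le N\le n-3$, the *corridor* $\mathcal C_N$ is the plant
$$q_0\xrightarrow{\ \mathsf S,\mathsf U\ }q_1\xrightarrow{\ \mathsf S,\mathsf U\ }\cdots\xrightarrow{\ \mathsf S,\mathsf U\ }q_N\xrightarrow{\ \mathsf S\ }o .$$
We identify its finite runs with binary words. At $q_{N-1}$ the action $\mathsf U$ is a free gain, and at $q_N$ it is an immediate violation. The *spread* of a shaper compares these two decisions:
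$$\kappa=\frac{\max_{|x|=N}\operatorname{gap}(x)}{\min_{|u|=N-1}\operatorname{gap}(u)}.$$

**Example 1.** Suppose we may only choose a penalty $p$ for each step in $q_{\mathcal B}$. Let $\mathsf S$ lead from $q_0$ to $o$, and let $\mathsf U$ start a path that enters $q_{\mathcal B}$ at time $n-2$. The path earns at least $1$ and loses $\gamma^{n-2}pV$, so we need $p=\Omega(\gamma^{-n})$. With $p=P$, the two gaps in the corridor are $1$ and $\gamma PV-1$. The spread of the penalty of [9] is therefore $\Theta(\gamma^{-n})$.

**Example 2.** Move the discount into the reward. Set $\beta=1$, pay $\gamma^ta_t/V$ at time $t$, and subtract $2$ on first entering $q_{\mathcal B}$. This shaper is exact and its penalty is constant. However, its gap at $q_{N-1}$ is $\gamma^{N-1}/V$, so its spread is still exponential in $N$.

A *path* is a finite run from $q_0$ to $o$ that repeats no state. The continuations from $o$ are the same in all our plants. So a path $\tau$ has the same $J(\tau)$ in every one of them that contains it, and we call this number $F(\tau)$. For a word $x$ of length $N$, write $F(x)$ for $F$ of the corridor path $x\mathsf S$. Write $F_0$ for $F$ of the path $q_0\xrightarrow{\mathsf S}o$. Gaps always refer to $\mathcal C_N$.

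**Lemma 1.** *Every exact shaper has the following properties.*

*(a) Let two paths $\tau,\tau'$ agree up to some state, take different actions there, and share no later state except $o$. If $v(\tau)<v(\tau')$, then $F(\tau)<F(\tau')$.*

*(b) If $|u|=N-1$, then $F(u1)-F(u0)=\Gamma(u)\operatorname{gap}(u)>0$.*

*(c) If $|x|=N$ and $x$ starts with $1$, then $0<F(x)-F_0<\Gamma(x)\operatorname{gap}(x)$.*

*Proof.* Suppose a plant has a unique optimal safe run $\rho$. Then $\rho[:n]$ is the unique maximizer of $J$ among runs of length $n$. For a shorter run, $J$ is the maximum over its extensions of length $n$. So among runs of length at most $n$, the prefixes of $\rho$ have strictly larger $J$ than all others. We apply this to several plants.

(a) Take the plant whose specified transitions are those of $\tau$ and $\tau'$. Its only safe runs are these two paths followed by $\mathsf S$ forever.

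(b) For $|x|=N$, let $F^\times(x)=J(x\mathsf U)$ in the corridor. Since $q_{\mathcal B}$ is absorbing, this number is also the same in all our plants that contain the run $x\mathsf U$. The plant consisting of the single path $x\mathsf S$ gives $F^\times(x)<F(x)$. Hence, in the corridor,
$$J(x)=F(x),\qquad F(x)-F^\times(x)=\Gamma(x)\operatorname{gap}(x).\tag{1}$$
The plant consisting of the paths $u0\mathsf S$ and $u1\mathsf S$ gives $F(u0)<F(u1)$. Together with (1), this proves (b).

(c) Part (a) gives $F_0<F(x)$. Now take the plant with the transitions along $x$ and the transition $q_0\xrightarrow{\mathsf S}o$, in which both actions at $q_N$ lead to $q_{\mathcal B}$. Its only safe run goes directly to $o$. Thus $F^\times(x)<F_0$, and (1) completes the proof. ∎

### 3.2 Ordering Exponentially Many Runs

Lemma 1(a) does not compare two corridor paths directly, because they share their states. We compare them through two short detours whose values lie between theirs.

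Let $0<\varepsilon\le(1-\gamma)/2$, and set
$$\sigma=V-2>0,\qquad \chi=\frac{\sigma}{4V},\qquad \delta=\frac{\varepsilon\sigma}{48},\qquad \lambda=\frac{1-\varepsilon}{\gamma}>1 .$$
Let $k$ be the least integer with $\gamma^kV\le\delta$. Put $L=n-3k-4$ and $N=L+k+1$, and assume $L\ge1$. The corridor $\mathcal C_N$ then leaves $2k$ states unused.

**Lemma 2.** *There is a tree $\mathcal T$ of binary words, whose root is the word $1$ and whose leaves all have length $L$, with the following properties.*

*(a) The nodes carry labels from a set of size at most $(1+V/\delta)^2$. The labelled subtree below a node depends only on its length and label.*

*(b) If $t+d\le L$, every node of length $t$ has at least $\chi\lambda^d$ descendants of length $t+d$.*

*(c) Each leaf $\ell$ extends to a word $\bar\ell$ of length $N-1$, by a suffix that depends only on its label, so that the following holds. For every exact shaper, all leaves $\ell<\ell'$ in lexicographic order, and all $a,a'\in\{0,1\}$, we have $F(\bar\ell a)<F(\bar\ell'a')$.*

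*Proof.* Let $E_0=[0,V-1]$ and $E_1=[1,V]$. They cover $[0,V]$, and their intersection has length $\sigma$ and midpoint $V/2$. The map $T_a(y)=(y-a)/\gamma$ sends $E_a$ onto $[0,V]$. Applying such maps $k$ times shows:

$(*)$ For every $y\in E_a$ there is a word of length $k$ that starts with $a$ and has value in $[y-\delta,y]$.

The labels are closed subintervals of $[0,V]$ of length at least $\sigma/4$ with endpoints in $\delta\mathbb Z$. To *trim* an interval is to take its largest subinterval with endpoints in $\delta\mathbb Z$. This loses at most $2\delta$ of its length. The root is labelled by $[0,V]$, trimmed. A node $u$ with label $I=[y_-,y_+]$ gets children as follows.

- If $I\subseteq E_a$ for some $a$, take the least such $a$. The only child is $ua$, and we put $I_a=I$.
- Otherwise $y_-<1$ and $y_+>V-1$. Both $u0$ and $u1$ are children, and we put $I_0=[y_-,V/2-4\delta]$ and $I_1=[V/2+4\delta,y_+]$.

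The label of $ua$ is $T_a(I_a)$, trimmed. Since $12\delta=\varepsilon\sigma/4\le\varepsilon|I|$, the labels of the children have total length at least
$$\frac{|I|-8\delta}{\gamma}-4\delta\ \ge\ \frac{|I|-12\delta}{\gamma}\ \ge\ \lambda|I|.$$
So the label of an only child has length at least $\sigma/4$. When there are two children, each label has length at least $\sigma/2-6\delta\ge\sigma/4$. The construction is therefore well defined, and (a) holds. After $d$ steps the labels have total length at least $\lambda^d\sigma/4$, and each has length at most $V$. This proves (b).

For (c), let $y$ be the left endpoint of the label of a leaf $\ell$. Form $\bar\ell$ by appending a word of length $k$ with value in $[y-\delta,y]$, given by $(*)$. This suffix followed by any one more letter has value within $\delta$ of $y$.

Write $\ell=u0x$ and $\ell'=u1x'$, where $u$ is a node with two children. Inverting the maps $T_a$ along $0x$ shows that $v(0x)+\gamma^{|0x|}y$ lies in the interval $I_0$ of $u$. Hence the part of $\bar\ell a$ after $u$ has value at most $V/2-3\delta$. In the same way, the part of $\bar\ell'a'$ after $u$ has value at least $V/2+3\delta$.

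By $(*)$ there are words $z$ and $z'$ of length $k$, starting with $1$ and $0$ respectively, such that
$$v(z)\in[V/2-2\delta,\ V/2-\delta],\qquad v(z')\in[V/2,\ V/2+\delta].$$
Let $\tau$ be the path that follows $u$ in the corridor and then follows $z$ through $k-1$ unused states into $o$. Define $\tau'$ from $z'$ with $k-1$ other unused states. Consecutive paths in the list $\bar\ell a\mathsf S,\ \tau,\ \tau',\ \bar\ell'a'\mathsf S$ take different actions after $u$ and meet again only at $o$. Their values increase. Three applications of Lemma 1(a) prove (c). ∎

### 3.3 The Spread of an Exact Shaper

The next lemma says that the cost of a violation must cover all earlier steps of the order. Part (b) handles shapers that give different runs different accumulated discounts.

**Lemma 3.** *Fix an exact shaper. Let $x_1,y_1,\dots,x_K,y_K$ be words of length $N$ that start with $1$ and satisfy $F(x_1)<F(y_1)<F(x_2)<\dots<F(y_K)$. Put*
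$$g_i=\frac{F(y_i)-F(x_i)}{\Gamma(y_i)},\qquad p_i=\operatorname{gap}(y_i),\qquad \theta=\max_i\frac{p_i}{g_i}.$$

*(a) If all $\Gamma(y_i)$ are equal, then $p_K>g_1+\dots+g_K$.*

*(b) In all cases, $K-1\le\theta\ln\dfrac{p_K}{g_1\Gamma(y_1)}$.*

*Proof.* Let $s_0=0$ and $s_i=F(y_i)-F_0$. The ordering and Lemma 1(c) give
$$s_i-s_{i-1}>\Gamma(y_i)g_i,\qquad 0<s_i<\Gamma(y_i)p_i .$$
Summing the first inequality over $i$ and using the second for $i=K$ proves (a).

The two inequalities also give $s_i-s_{i-1}>s_i/\theta$, so $s_{i-1}\le e^{-1/\theta}s_i$. Hence $K-1\le\theta\ln(s_K/s_1)$. Since $s_K<p_K$ and $s_1>\Gamma(y_1)g_1$, part (b) follows. ∎

**Theorem 1.** *Let $\gamma\in(1/2,1)$. There is $c>0$ such that, for all large $n$ and some $N=n-O(\log n)$, the spread $\kappa$ of every exact shaper on $\mathcal C_N$ satisfies the following.*

*(a) If the discounts depend only on time, then $\kappa\ge c\,\gamma^{-n}/n^3$.*

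*(b) If all discounts are at least $\beta_{\min}>0$, then $\kappa\ge c\,\gamma^{-n}/\big(n^4\ln(2/\beta_{\min})\big)$.*

*Proof.* Apply Lemma 2 with $\varepsilon=1/n$. By minimality of $k$, we have $\gamma^k>\gamma\delta/V=\Omega(1/n)$, so $k=O(\log n)$. The number $K$ of leaves satisfies
$$K\ \ge\ \chi\lambda^{L-1}\ \ge\ \chi(1-1/n)^n\gamma^{3k+5-n}\ =\ \Omega(\gamma^{-n}/n^3).$$
List the leaves as $\ell_1<\dots<\ell_K$, and put $x_i=\bar\ell_i0$ and $y_i=\bar\ell_i1$. By Lemmas 1(b) and 2(c), Lemma 3 applies, and $g_i\ge\operatorname{gap}(\bar\ell_i)$. In particular, $p_i/g_j\le\kappa$ for all $i,j$.

In case (a), Lemma 3(a) gives $\kappa>K$. In case (b), Lemma 3(b) gives
$$K-1\le\theta\ln(\kappa\beta_{\min}^{-n}),\qquad \theta\le\kappa.\tag{2}$$
If $\kappa\ge2^n$, we are done because $2>1/\gamma$. Otherwise the logarithm in (2) is at most $n\ln(2/\beta_{\min})$, which proves (b). ∎

The large ratio also occurs along optimal runs. If $\kappa$ and $1/\beta_{\min}$ are at most $2^{\mathrm{poly}(n)}$, then (2) gives a word $u$ with $\operatorname{gap}(u1)/\operatorname{gap}(u)\ge\gamma^{-n}/\mathrm{poly}(n)$. In the plant consisting of the paths $u0\mathsf S$ and $u1\mathsf S$, these are the gaps at two consecutive steps of the optimal safe run.

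## 4 Trading Memory for Word Length

Theorem 1 does not force a shaper to output long numbers, because short numbers paid at different times can almost cancel. We show how to exploit this (Section 4.1), and then prove that the construction is optimal (Section 4.2).

### 4.1 Paying Rewards in Instalments

**Proposition 1.** *Let $\gamma$ be rational and let $d\ge2$ be an integer. There is an exact $(32^d,w)$-shaper with $w=O(1+n/d)$. In every plant with a safe run, its maximizing runs are precisely the optimal safe runs.*

*Proof.* Let $\nu$ be the denominator of $\gamma$, and set
$$D=\lceil\nu^4P^{1/(d-1)}\rceil,\qquad \beta_1=1-1/D,\qquad \beta_2=\gamma^2/\beta_1 .$$
Then $D^{d-1}\ge\nu^{2d}P$ and $\beta_2\le\gamma\le\beta_1$. Divide time into periods of $2d$ steps. Use discount $\beta_1$ in the first half of each period and $\beta_2$ in the second half. The accumulated discount $\Gamma_t$ at time $t$ is at least $\gamma^t$, with equality at the start of each period.

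We claim that every multiple $y\in[0,1]$ of $D^{-(d-1)}$ can be written as
$$y=\sum_{j=0}^{d-1}e_j\beta_1^j\qquad\text{with integers } |e_j|\le(D-1)^2.\tag{3}$$
Take $j=d-1,\dots,1$ in turn. The current remainder is a multiple of $D^{-j}$, and $(D-1)^j$ is invertible modulo $D$. So for some $e_j\in\{0,\dots,D-1\}$, subtracting $e_j\beta_1^j$ leaves a multiple of $D^{-(j-1)}$. The last remainder $e_0$ is an integer. It is at most $1$ and at least $-(D-1)\sum_{j\ge1}\beta_1^j=-(D-1)^2$. This proves (3).

Let $b_t$ be the action at time $t$ if the state at that time is safe, and $0$ otherwise. For period $i\ge0$ put
$$y_i=\frac{\nu^{2d}}{D^{d-1}}\sum_{j=0}^{2d-1}\gamma^jb_{2di+j}.$$
This is a multiple of $D^{-(d-1)}$, and $0\le y_i\le V/P\le1$. During the first half of period $i+1$, the shaper pays the digits (3) of $y_i$. In addition, it subtracts $1$ at every step taken from $q_{\mathcal B}$. It makes no other payments.

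With $\mu=(\gamma\nu)^{2d}/D^{d-1}\le1/P$, every run satisfies
$$G(\rho)=\mu\sum_t\gamma^tb_t-\sum_{t\text{ unsafe}}\Gamma_t\ \le\ \mu\,r'(\rho),\tag{4}$$
with equality on safe runs. The maximizers of $r'$ are the optimal safe runs, so the same is true of $G$.

The machine stores its position in the period and the bits $b_t$ of the current and previous periods. This takes at most $2d\cdot2^{4d}\le32^d$ states. All numerators and denominators have absolute value at most $D^2$, and $\log D=O(1+n/d)$. ∎

### 4.2 A Matching Lower Bound

Fix an exact $(m,w)$-shaper, and apply Lemma 2 with $\varepsilon=(1-\gamma)/2$. Then $\lambda$, $k$ and the number of labels are constants, and $L=n-O(1)$.

The *type* of a node consists of its length, its label, and the state of the machine after that run of the corridor. Let $b=O(m)$ be $m$ times the number of labels, so that there are at most $b$ types of each length. Let $d$ be the least integer with $\chi\lambda^d\ge2b$. Thus $1\le d=O(\log2m)$. Put
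$$M=2^{4wd},\qquad\eta=M^{-7}.$$
A node has *height* $j$ if its length is $L-jd$. For $j\ge1$, its *successors* are its descendants of height $j-1$. There are at least $2b$ of them, so two have the same type.

The next lemma limits cancellation. If discounts depended only on time, it would follow by comparing two successors of the same type. With history-dependent discounts, the shaper can also store information in $\Gamma$. Most of the proof shows that this storage runs out.

**Lemma 4.** *There is an integer $h=O(w)$ with the following property. The subtree of every node of height $h$ contains a node $u$ and leaves $\ell<\ell'$ below $u$ such that*
$$F(\bar\ell'0)-F(\bar\ell0)\ge\eta\,\Gamma(u).$$

*Proof.* For a node $u$, define the finite set of continuation returns
$$Y(u)=\Big\{\frac{F(\bar\ell0)-G(u)}{\Gamma(u)}\ :\ \ell\text{ a leaf in the subtree of }u\Big\}.$$
It depends only on the type of $u$. For a successor $u'$ of $u$, the affine map
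$$f_{u'}(z)=\frac{G(u')-G(u)}{\Gamma(u)}+\frac{\Gamma(u')}{\Gamma(u)}\,z$$
sends $Y(u')$ into $Y(u)$. Its coefficients are built from $d$ rewards and $d$ discounts, so they have a common denominator of at most $2^{2wd}=\sqrt M$. Its slope lies in $[1/M,1]$.

Suppose the lemma fails at a node $u_0$ of height $h\ge4$. Then $Y(u)$ has diameter less than $\eta$ for every $u$ in the subtree of $u_0$. We bound $h$ in three steps.

*Step 1: each $Y(u)$ clusters around a short fraction.* Let $u$ have height at least $1$. Choose two successors of the same type, with maps $f$ and $f'$, and choose a point $y$ in their common set $Y$. Make the same choices for all nodes $u$ of the same type. By Lemma 2(c),
$$0<|f(y)-f'(y)|<\eta .$$
Write $f(z)-f'(z)=(A_0+A_1z)/A_2$ with integers satisfying $|A_1|<A_2\le M$. If $A_1=0$, the nonzero difference is at least $1/M>\eta$, which is impossible. So the slopes differ, and the two maps agree at $z^*=-A_0/A_1$. Moreover, $0<|y-z^*|<M\eta$.

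Put $\alpha(u)=f(z^*)=f'(z^*)$. This fraction has denominator at most $M^2$. Every point of $Y(u)$ is within $\eta$ of $f(y)$, and hence within $2M\eta$ of $\alpha(u)$.

*Step 2: the fractions are consistent.* Let $u$ have height at least $2$, and let $u'$ be any successor. The numbers $f_{u'}(\alpha(u'))$ and $\alpha(u)$ are both within $2M\eta$ of each point of $f_{u'}(Y(u'))$. So they differ by at most $4M^{-6}$, which is less than $M^{-5}$ because $M\ge16$. Their denominators are at most $M^3$ and $M^2$. Therefore
$$f_{u'}(\alpha(u'))=\alpha(u).$$

*Step 3: counting products of discounts.* Let $u$ be a node of height $1$ below $u_0$. By Step 2, the composite map from $Y(u)$ into $Y(u_0)$ has the form
$$z\mapsto\alpha(u_0)+\xi_u\,(z-\alpha(u)),\qquad M^{-(h-1)}\le\xi_u\le1 .$$
There are at least $(2b)^{h-1}$ such nodes, so at least $(2b)^{h-2}$ of them have one type. These share $f$, $f'$, $y$ and $z^*$. Let $s<s'$ be the two slopes. The image of $Y(u)$ in $Y(u_0)$ contains the points
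$$\alpha(u_0)+\xi_us\,(y-z^*)\qquad\text{and}\qquad\alpha(u_0)+\xi_us'(y-z^*).$$
By Lemma 2(c), the images belonging to different nodes $u$ have disjoint convex hulls. Since $y\ne z^*$, the intervals $[\xi_us,\xi_us']$ are pairwise disjoint. They lie in $[M^{-h},1]$.

We have $s'-s\ge1/M$ and $s\le1$. So the endpoints of each interval have ratio at least $1+1/M\ge2^{1/M}$. There can be at most $hM\log M$ such intervals, and hence
$$(2b)^{h-2}\le hM^2 .$$
Since $d=O(\log2b)$, we have $M^2\le(2b)^{Cw}$ for a constant $C$. Also $h\le(2b)^{h/2}$. Thus $h\le2Cw+4$, and any larger $h$ proves the lemma. ∎

**Theorem 2.** *Let $\gamma\in(1/2,1)$ be rational. For all large $n$ and all $m\ge1$,*
$$w^*(n,m)=\Theta\Big(1+\frac{n}{\log2m}\Big).$$
*In particular, the least value of $w+\log m$ over exact $(m,w)$-shapers is $\Theta(\sqrt n)$. The lower bounds also hold for irrational $\gamma\in(1/2,1)$.*

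*Proof.* For the upper bound with $m\ge1024$, use Proposition 1 with $d=\lfloor(\log m)/5\rfloor$. For smaller $m$, use $(r',\gamma)$, which has one state and word length $O(n)$.

For the lower bound, fix an exact $(m,w)$-shaper and use the notation of this subsection. We first bound its gaps. Cut the continuation of a run after each step whose discount is below $1$. Within one segment, no two steps with nonzero reward can start from the same pair of plant and machine states. Otherwise, repeating the undiscounted cycle between them would make the return diverge.

So each segment has at most $nm$ nonzero rewards, each of absolute value at most $2^w$. A discount below $1$ is at most $1-2^{-w}$. Every continuation return therefore has absolute value at most $nm2^{2w}$, and every gap is at most $2nm2^{2w}$.

Take $h$ from Lemma 4, so that $hd=O(w\log2m)$. If $hd\ge L/2$, then $w\log2m=\Omega(n)$, as required. Otherwise, by Lemma 2(b), the number $K$ of nodes of height $h$ is at least $\chi\lambda^{L/2-1}=2^{\Omega(n)}$.

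List these nodes in lexicographic order. Below the $i$-th one, take the leaves $\ell<\ell'$ given by Lemma 4, and put $x_i=\bar\ell0$ and $y_i=\bar\ell'0$. By Lemma 2(c), these words satisfy the hypothesis of Lemma 3. They have
$$g_i\ge\eta,\qquad p_i\le2nm2^{2w},\qquad\Gamma(y_1)\ge2^{-wn}.$$
With $X=2nm2^{2w}M^7$, Lemma 3(b) gives $K-1\le X\ln(X2^{wn})$. Taking logarithms,
$$\Omega(n)\le O(w\log2m+\log n).$$
Hence $w\log2m=\Omega(n)$ in this case too. This argument did not use the rationality of $\gamma$.

Finally, $w\log 2m=\Omega(n)$ implies $w+\log m=\Omega(\sqrt n)$. The choice $m=2^{\lceil\sqrt n\rceil}$ attains this bound. ∎

**Markov Decision Processes.** Plants are MDPs, so both lower bounds apply to any shaper for MDPs that is exact on plants. Proposition 1 also extends. If all nonzero transition probabilities are at least a fixed $p_{\min}>0$, the penalty $P=V(p_{\min}\gamma)^{-n}$ suffices [9, Sect. 3.2]. Inequality (4) holds run by run, so with this $P$ the optimal policies of our shaper are precisely the optimal safe policies. The word length is again $O(1+n/\log2m)$, with a constant that also depends on $p_{\min}$.

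## 5 Conclusion and Discussions

Under the discount conditions of Theorem 1, deterministic model-free shaping cannot remove the exponential imbalance in the reduction of [9]. Memory can shorten the numbers, but only at the rate given by Theorem 2. With polynomially many states, numerators or denominators of size $2^{\Omega(n/\log n)}$ are still needed. With polynomially bounded numerators and denominators, $2^{\Omega(n/\log n)}$ states are needed.

The lower bounds do not come from forcing the shaper to resolve near ties. The proofs use exactness only on plants with one or two safe runs. When there are two, their values, measured from the state where they part, differ by at least $\delta$. In Theorem 2 this is the constant $(2\gamma-1)/96$, and in Theorem 1 it is $\Theta(1/n)$. Both lower bounds therefore hold for shapers that may err on every closer decision.

The results have limits. They are asymptotic in $n$ for fixed $\gamma$, and they say nothing when $n$ is comparable to $1/(1-\gamma)$. The experiments of [9] replace $n$ by an episode length of at most $400$ and use $\gamma=0.995$, for which $\gamma^{-400}<8$. Theorem 2 concerns fractions, which include fixed-point numbers, and does not cover floating-point formats. Theorem 1 is independent of the number format. Neither theorem bounds the running time of a learning algorithm.

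Finally, our shapers change only rewards and discounts. Shielding [3] uses a model to remove unsafe actions, and the sampling-based reductions of [4] may alter the dynamics and translate the learned policy back. Such methods lie outside our lower bounds. It remains open how little information about the plant a shaper needs in order to achieve polynomial spread.
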